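# THE HORIZON OF ON-POLICY REWARD LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual remedy for stale reward guidance is to retrain the reward model on comparisons between current outputs. We determine how long this remedy works under slight misspecification. We consider one prompt, bounded rewards, exact Bradley–Terry labels, natural policy gradient, and a bounded linear reward head trained by population gradient flow at a rate $\eta$ above a constant. With on-policy root mean square error $\varepsilon$ and arbitrary, possibly changing features, the worst-case time to lose a fixed amount of true reward is $\Theta(\varepsilon^{-6})$. Under a sixth-moment condition there are three regimes: $\Theta(\varepsilon^{-6})$ for $\eta\le\varepsilon^{-1}$, $\Theta(\eta^2\varepsilon^{-4})$ up to $\eta=\varepsilon^{-3}$, and $\Theta(\varepsilon^{-10})$ beyond. The horizon is therefore finite even with instantaneous retraining. One fixed feature, uniformly within $\varepsilon$ of the true reward, suffices to drive the policy to nearly the worst value. Comparing outputs with one fixed anchor, whose score is also fitted, makes the horizon infinite.

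## 1 INTRODUCTION

A reward model that guides the current policy well can fail once the policy has moved. Online reinforcement learning from human feedback (RLHF) responds by sampling new pairs from the policy, labeling them, and continuing to train the reward. This removes the mismatch between the reward's training distribution and the policy. Whether it keeps the policy from getting worse is a separate question.

*The Horizon of Reward Guidance* (Anonymous, 2026) makes the duration of guidance an object of study. It shows that a reward with bounded speed can lose a progress certificate even though a suitable reward exists at every state. Its horizon concerns an ideal controller, and it leaves open what Bradley–Terry likelihood updates actually achieve. One might expect that fresh labels and fast enough updates sustain guidance indefinitely.

We show that they do not, and we find the exact order of the time for which they do. Although annotators rank *outputs* transitively, *policies* are distributions over outputs and can behave like nontransitive dice. A policy can keep beating its immediate predecessor while its true value falls without ever recovering.

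In the setting of Section 3, our contributions are as follows.

- We prove a dimension-free guarantee for the coupled training dynamics, with no coverage assumption. An on-policy error $\varepsilon$ costs $O(\varepsilon^6)$ true reward per unit time, plus a one-time term. The direct bound from accuracy is $O(\varepsilon^2)$ per unit time.
- We determine the worst-case horizon up to constants for every learning rate above a constant, with and without a sixth-moment condition. Under that condition, the matching examples use one fixed, uniformly accurate feature.
- We identify feedback that helps. A learner restricted to that feature can need exponentially many fresh on-policy comparisons to find its sign. Comparisons with a fixed anchor bound the loss for all time.

## 2 RELATED WORK

Work on reward shift motivates on-policy retraining. Ackermann et al. (2025) use importance weighting to estimate the on-policy Bradley–Terry fit consistently, and note that this need not give an optimal policy. Kim et al. (2026) prove fast convergence of on-policy preference learning under realizability and coverage assumptions. We follow the exact population dynamics under misspecification, with no restriction on how far the policy travels.

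Failures of iterative alignment have also been studied. Chen et al. (2026) show that tabular updates can oscillate under cyclic preferences and can concentrate on the top response under strongly transitive ones. Gauthier et al. (2026) analyze the policy's influence on reward retraining as a Stackelberg game. Ge et al. (2024) show that linear Bradley–Terry fitting can violate Pareto optimality. Our examples have exactly Bradley–Terry preferences and arbitrarily small uniform misspecification, and their failure times have matching guarantees.

The difference between winning and having a higher mean is classical. Nontransitive dice (Gardner, 1970) appear as policies in Munos et al. (2023). Shapira et al. (2026) exhibit a high win rate with a negative mean reward gap under a logistic link. We determine how quickly such discrepancies can accumulate along a training path.

Our analysis borrows three further ideas. On-policy least squares regression on exact ratings gives an ascent direction despite misspecification, by compatible function approximation (Sutton et al., 1999; Kakade, 2001). The squared norm of our reward head acts as the kinetic energy of a heavy ball (Polyak, 1964). Win rate against a fixed opponent is the objective of Azar et al. (2024), and we use it to control true reward.

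## 3 PROBLEM SETTING FOR POLICY UPDATES, REWARD LEARNING, AND ACCURACY

### 3.1 How the policy moves

Let $p_t$ be a full-support policy on a finite output space, $r$ the true reward, and $J_t=\mathbb E_{p_t}r$. The guidance reward $R_t$ drives natural policy gradient:

$$\dot p_t(y)=p_t(y)\big(R_t(y)-\mathbb E_{p_t}R_t\big).\tag{1}$$

This is the small-step limit of KL-regularized updates that use the previous policy as reference. For every fixed $f$ it gives $\frac{d}{dt}\mathbb Ef=\operatorname{Cov}(f,R_t)$. In particular, the reward model predicts progress at rate $\operatorname{Var}R_t$. We assume that $r$ and every $R_t$ have range (maximum minus minimum) at most $A$.

### 3.2 How the reward learns

Draw $y,y'$ independently from $p$ and write $\Delta f=f(y)-f(y')$. The annotator prefers $y$ with probability $\sigma(\Delta r)$, where $\sigma$ is the logistic function. The on-policy loss, with a convenient factor of two, is

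$$L_p(R)=2\,\mathbb E\big[\log(1+e^{\Delta R})-\sigma(\Delta r)\Delta R\big].$$

The reward is $R_t=\phi_t^\top\psi_t$. The head $\phi_t$ lies in a closed convex set $\Phi$ with $0\in\Phi\subseteq\{\|\phi\|\le B\}$ and follows projected gradient flow:

$$\dot\phi_t\in-\eta\nabla_\phi L_{p_t}(\phi_t^\top\psi_t)-N_\Phi(\phi_t).\tag{2}$$

Here $N_\Phi$ is the normal cone. The value $\eta=\infty$ means that $\phi_t$ minimizes the current loss over $\Phi$. The features $\psi_t$ may have any dimension and may change measurably in time, for example through the training of hidden layers. A solution of (1) and (2) is a *run*.

### 3.3 From accuracy to a horizon

A run is *$\varepsilon$-accurate* if at least one of the following holds.

- **(A1) Accurate model.** $\operatorname{Var}_{p_t}(R_t-r)\le\varepsilon^2$ for all $t$.
- **(A2) Accurate class.** The features are fixed, and some $w\in\Phi$ satisfies $\operatorname{Var}_{p_t}(w^\top\psi-r)\le\varepsilon^2$ for all $t$.

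Uniform approximation within $\varepsilon$ implies (A2), whatever the initial head. Some results also use the moment condition

$$\mathbb E_{p_t}(r-J_t)^6\le M(\operatorname{Var}_{p_t}r)^3\quad\text{for all }t.\tag{3}$$

Let $H(\varepsilon,\eta)$ be the infimum, over $\varepsilon$-accurate runs with $A=2$ and $B=1$, of the first time at which $J_t\le J_0-1/4$. Let $H_M(\varepsilon,\eta)$ be the same infimum over runs that also satisfy (3). The support horizon of Anonymous (2026) requires progress at every instant. Ours allows small temporary losses and records when a substantial loss becomes possible.

## 4 THE EXACT ORDER OF THE HORIZON

### 4.1 A trajectory certificate for likelihood training

Define

$$b=B^2/\eta,\qquad \delta=\max\{\varepsilon^3,\min\{\varepsilon,b\}\}.$$

**Theorem 1** (True progress under on-policy retraining). *There are $c,C>0$, depending only on $A$, such that every $\varepsilon$-accurate run with $\varepsilon^2+b\le c$ satisfies, for all $T\geq0$,*

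$$\boxed{J_T-J_0\ \ge\ c\int_0^T\operatorname{Var}_{p_t}(R_t)\,dt-C(\varepsilon^2+b)-C\varepsilon^6T.}\tag{4}$$

*Under (3), $\varepsilon^6$ can be replaced by $\varepsilon^4\delta^2$, with constants that also depend on $M$.*

A constant fraction of predicted progress is therefore real, up to a one-time cost and a slow leak. The proof constructs two potentials. One increases when the variance of the true reward is large compared with $\varepsilon^2$. The other is a rating of the policy minus the energy of the head, and it nearly increases when that variance is small. Appendix A joins them so that moving between the two regimes costs nothing.

### 4.2 Three regimes of adaptation

Both leak rates in Theorem 1 are optimal.

**Theorem 2** (Sharp horizon). *Fix $M\ge M_0$, where $M_0$ is an absolute constant. For all sufficiently small $\varepsilon$ and all $\eta\in[\eta_0(M),\infty]$,*

$$\boxed{H(\varepsilon,\eta)\asymp\varepsilon^{-6},\qquad H_M(\varepsilon,\eta)\asymp\begin{cases}\varepsilon^{-6},&\eta\le\varepsilon^{-1},\\ \eta^2\varepsilon^{-4},&\varepsilon^{-1}\le\eta\le\varepsilon^{-3},\\ \varepsilon^{-10},&\eta\ge\varepsilon^{-3}.\end{cases}}$$

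*The implied constants depend only on $M$.*

Under the moment condition, faster adaptation helps quadratically over an intermediate range and then stops helping. Without it, rare outputs can remove the benefit entirely. That last example, needed only for $H$ when $\eta>\varepsilon^{-1}$, uses a prescribed time-varying feature. Every other case is attained with one fixed feature, as we show next.

## 5 COLLAPSE WITH ONE ACCURATE FEATURE

**Theorem 3** (Retraining can reverse a correct reward). *For all sufficiently small $\varepsilon$ and every $\eta\in[2,\infty]$, there is a run with one fixed feature $\psi\in[0,1]$, $\Phi=[-1,1]$, and $\max|r-\psi|\le\varepsilon$, satisfying (A1), (A2), and (3) with $M=M_0$, such that:*

1. *$J_0\ge1-3\varepsilon-1/\eta$, and $R_0=\psi$ if $\eta<\infty$;*
2. *$\limsup_{t\to\infty}J_t\le\varepsilon$;*
3. *$J$ falls by at least $1/4$ during an interval of length $O(\varepsilon^{-4}\delta^{-2})$.*

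*Freezing the reward at $\psi$ instead gives $\liminf_{t\to\infty}J_t\ge1-\varepsilon$.*

An output consists of $n$ bits and a hidden attribute, and $\psi$ is the fraction of ones. The attribute adds a small reward error whose distribution changes cyclically with the number of ones. Averaged over a cycle, outputs with slightly fewer ones win more than half of their comparisons. A slow head averages over the cycle and follows this signal. A fast head must be misled at every point of the cycle, which requires a finer construction and takes longer.

The failure is not specific to the logistic loss. In the instance for $\eta=\infty$, take any convex margin loss with negative derivative at zero, and any replay mixture of pairs in which both outputs come from the same reachable policy. Every population minimizer then has $\phi<0$ (Appendix A.6). This includes the exactly importance-weighted objective of Ackermann et al. (2025).

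## 6 WHICH PREFERENCE INFORMATION EXTENDS THE HORIZON

### 6.1 On-policy comparisons can be uninformative

Let $p_x$ draw $n$ independent Bernoulli($x$) bits and an independent uniform attribute. Guidance rewards $\phi\psi$ keep the policy in this family. Consider a learner that adaptively chooses $x$, draws a fresh pair from $p_x$, and observes the two feature values and one label.

**Theorem 4** (Exponential label cost). *For all sufficiently small $\varepsilon$ and every $n$, there are rewards $r_\pm$ with $\max|r_\pm\mp\psi|\le\varepsilon$ such that any such learner needs $\frac16\exp(c\varepsilon^{10}n)$ labels to distinguish them with success probability $2/3$. An absolute constant number of labels suffices if one output is drawn from $p_{3/4}$ and the other from $p_{1/4}$.*

Thus comparisons between different policies can supply information that on-policy pairs almost never reveal.

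### 6.2 One anchor gives an infinite horizon

Fix any output $y_0$ and compare each sampled output with it. Write $q(y)=\sigma(r(y)-r(y_0))$. Treating the anchor's score $\tau$ as a free parameter gives the Bradley–Terry loss

$$L^{\rm anc}_p(R)=\min_\tau\ \mathbb E_p\big[\log(1+e^{R-\tau})-q\,(R-\tau)\big].$$

**Theorem 5** (Anchored retraining). *Use $L^{\rm anc}$ in (2). With no accuracy assumption, $\mathbb E_{p_t}q-\|\phi_t\|^2/(2\eta)$ is nondecreasing. If the run is $\varepsilon$-accurate and $\varepsilon^2+b\le c$, then for all $T\geq0$,*

$$\boxed{J_T-J_0\ \ge\ c\int_0^T\operatorname{Var}_{p_t}(R_t)\,dt-C(\varepsilon^2+b),}$$

*where $c,C>0$ depend only on $A$.*

The leak disappears, although the features, their error, and the annotator are unchanged. Appendix B proves both theorems.

## 7 DISCUSSION AND CONCLUSION

Finite adaptation is only one reason that reward guidance expires. Even a reward that is refitted instantly to unlimited on-policy labels can lead the policy steadily downhill. Likelihood training makes this drift much slower than the direct accuracy bound suggests, and a fixed anchor removes it.

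These are worst-case results for one prompt, continuous time, population gradients, and bounded rewards. They do not cover sampling noise, parameters shared across prompts, or a KL penalty toward a fixed reference. Within this scope, they give the exact order of the horizon as a function of reward accuracy and adaptation rate.

## A PROOFS OF THE DYNAMIC RESULTS

We first construct and join the two potentials behind Theorem 1. We then build the examples for Theorems 3 and 2.

### A.1 Conventions and basic identities

Moments are taken under $p_t$, and differential inequalities hold almost everywhere. Write

$$V=\operatorname{Var}r,\qquad S=\operatorname{Var}R,\qquad D=\operatorname{Var}(R-r).$$

Equation (1) gives

$$\dot J=\tfrac12(V+S-D),\qquad |\dot V|=|\operatorname{Cov}((r-J)^2,R)|\le A\sqrt{VS}.\tag{5}$$

Let $g(z)=4\sigma(z)-2=2\tanh(z/2)$ and $\kappa=1-\tanh^2(A/2)$, so that $\kappa\le g'\le1$ on $[-A,A]$. Define

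$$W(f_1,f_2)=\tfrac12\mathbb E[g(\Delta f_1)\Delta f_2].$$

The derivative of $L_p$ at $R$ in direction $f$ is $W(R,f)-W(r,f)$. Also $\kappa S\le W(R,R)\le S$.

For every $w\in\Phi$, equation (2) implies

$$\frac{d}{dt}\frac{\|\phi-w\|^2}{2\eta}\le-(\phi-w)^\top\nabla_\phi L.\tag{6}$$

When $\eta=\infty$, the left side is zero and (6) is the optimality condition. Taking $w=0$ and $K=\|\phi\|^2/(2\eta)\le b/2$ yields

$$\dot K\le W(r,R)-\kappa S.\tag{7}$$

### A.2 A potential for large variance

**Lemma 1.** *Every $\varepsilon$-accurate run admits an absolutely continuous $P$ with*

$$|P-J|\le Cb,\qquad \dot P\ge\tfrac12(V+S)-C\varepsilon^2.\tag{8}$$

*Proof.* Under (A1), take $P=J$. Under (A2), let $Z=\|\phi-w\|^2/(2\eta)\le2b$. By (6) and Cauchy–Schwarz,

$$-\dot Z\ge\tfrac12\mathbb E\Big[\big(g(\Delta R)-g(\Delta r)\big)\big(\Delta(R-r)+\Delta(r-w^\top\psi)\big)\Big]\ge\kappa D-\varepsilon\sqrt D\ge\frac{\kappa D}2-\frac{\varepsilon^2}{2\kappa}.$$

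Take $P=J-Z/\kappa$ and apply (5). ∎

### A.3 A potential for small variance

The *rating* $m$ of a policy is the score of a deterministic opponent that ties with it. It is the unique solution of $\mathbb Eu=0$, where $u=\tanh((r-m)/2)$. Since $m\in[\min r,\max r]$, we have $u^2\le1-\kappa$. Put $\mu_k=\mathbb Eu^k$ and

$$\Gamma(u,u')=\frac{(u-u')u^2u'^2}{1-uu'},\qquad \rho(y)=\mathbb E_{y'}\Gamma(u(y),u(y')).$$

**Lemma 2.** *Along (1),*

$$W(r,R)=(1-\mu_2)^2\dot m+2\operatorname{Cov}(\rho,R).\tag{9}$$

*Moreover, $\|\rho\|_2\le2\mu_2\sqrt{\mu_6}/\kappa$, $\mu_2\le V/4$, $|m-J|\le CV$, and $|\dot m|\le C\sqrt{VS}$.*

*Proof.* Differentiating $\mathbb Eu=0$ gives

$$\operatorname{Cov}(u,R)=\tfrac12(1-\mu_2)\dot m.\tag{10}$$

The subtraction formula for $\tanh$ gives

$$\tfrac12g(\Delta r)=\frac{u-u'}{1-uu'}=(u-u')(1+uu')+\Gamma(u,u').$$

Hence $\mathbb E_{y'}g(\Delta r)=2(1-\mu_2)u+2\rho$. By antisymmetry, $W(r,R)$ is the covariance of this function with $R$. Equation (10) now proves (9).

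Next, $\kappa\|\rho\|_2\le\mu_2\sqrt{\mu_6}+\sqrt{\mu_4}\,\mathbb E|u|^3$. Hölder's inequality gives $\mu_4\le(\mu_2\mu_6)^{1/2}$ and $\mathbb E|u|^3\le\mu_2^{3/4}\mu_6^{1/4}$, which proves the bound on $\rho$.

Since $u$ is a $\frac12$-Lipschitz function of $r$, we have $\mu_2=\operatorname{Var}u\le V/4$. The bound on $\dot m$ follows from (10). Finally, $|r-m-2u|\le C|u|^3$, so $|J-m|\le C\mu_2$. ∎

**Lemma 3.** *Every run admits an absolutely continuous $Q$ with*

$$|Q-J|\le C(V+b),\qquad \dot Q\ge c_1S-\mathcal E(V),\tag{11}$$

*where $c_1=\kappa/2$ and $\mathcal E(V)=CV^3$. Under (3), one may instead take $\mathcal E(V)=C(V^5+b^2V^2)$.*

*Proof.* Let $\omega=(1-\mu_2)^2\in[\kappa^2,1]$. Equations (7) and (9) give

$$\omega\dot m-\dot K\ge\kappa S-C\mu_2\sqrt{\mu_6S}.$$

For the first claim, take $Q=m-K$. Since $\mu_6\le\mu_2$ and $1-\omega\le2\mu_2$,

$$\dot Q=(\omega\dot m-\dot K)+(1-\omega)\dot m\ge\kappa S-CV^{3/2}\sqrt S.$$

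For the second, take $Q=m-K/\omega$. We have $2|u|\le|r-J|+CV$ and $V\le A^2$, so (3) implies $\mu_6\le CV^3$. Consequently

$$|\dot\mu_2|=|\operatorname{Cov}(u^2,R)+\mu_3\dot m|\le CV\sqrt S,$$

and

$$\dot Q=\frac{\omega\dot m-\dot K}{\omega}+\frac{K\dot\omega}{\omega^2}\ge\kappa S-C(V^{5/2}+bV)\sqrt S.$$

Young's inequality completes both cases. ∎

### A.4 Joining the potentials and proof of Theorem 1

**Lemma 4.** *Suppose (8) and (11) hold, where $0<c_1\le1/2$ and $\mathcal E\ge0$ is nondecreasing with $\mathcal E(V)\le CV^3$ on $[\varepsilon^2,A^2]$. If $\varepsilon^2+b$ is sufficiently small, then*

$$J_T-J_0\ge\frac{c_1}2\int_0^TS\,dt-C'(\varepsilon^2+b)-\mathcal E(C'\varepsilon^2)\,T.$$

*The threshold and $C'$ depend only on $A$ and the constants in the hypotheses.*

*Proof.* Choose $V_0=C_0\varepsilon^2$ with $C_0\geq1$ such that $\dot P\ge S/2+V/4$ whenever $V\ge V_0$. For a constant $\beta>0$, define

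$$\zeta=\min\Big\{1,\ \beta\log_+\frac{V+b}{V_0+b}\Big\},\qquad \Lambda=\zeta^2P+(1-\zeta^2)Q.$$

We have $|P-Q|\le C(V+b)$, and $|\dot\zeta|\le\beta|\dot V|/(V+b)$ wherever $\zeta>0$. By (5), a sufficiently small constant $\beta$ ensures

$$2\zeta|\dot\zeta|\,|P-Q|\le C\beta\zeta\sqrt{VS}\le\tfrac18\zeta^2V+\tfrac12c_1S.$$

Because $\zeta=0$ for $V\le V_0$, it follows that

$$\dot\Lambda-\tfrac12c_1S\ge\tfrac18\zeta^2V-(1-\zeta^2)\mathcal E(V).\tag{12}$$

The right side is nonnegative if $\zeta=1$, and it is at least $-\mathcal E(2V_0)$ if $V\le2V_0$.

In the remaining case, $V>2V_0$ and $V+b\le e^{1/\beta}(V_0+b)$. The inequality $\log z\ge1-1/z$ gives

$$\zeta\ge\frac{\beta(V-V_0)}{V+b}\ge\frac{\beta V}{2e^{1/\beta}(V_0+b)}.$$

When $V_0+b$ is small enough, $\zeta^2V/8$ therefore exceeds the assumed bound $CV^3$ on $\mathcal E(V)$. The right side of (12) is again nonnegative.

Thus $\dot\Lambda\ge c_1S/2-\mathcal E(2V_0)$ in every case. Since $\zeta<1$ forces $V+b\le e^{1/\beta}(V_0+b)$, we also have $|\Lambda-J|\le C(\varepsilon^2+b)$. Integration proves the lemma. ∎

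*Proof of Theorem 1.* Lemmas 1, 3, and 4 with $\mathcal E(V)=CV^3$ give (4). This also proves the second claim when $b>\varepsilon$, since then $\delta=\varepsilon$.

If $b\le\varepsilon$ and (3) holds, use $\mathcal E(V)=C(V^5+b^2V^2)$. It is $O(V^3)$ on $[\varepsilon^2,A^2]$, and

$$\mathcal E(C'\varepsilon^2)=O(\varepsilon^{10}+b^2\varepsilon^4)=O(\varepsilon^4\delta^2).\qquad∎$$

### A.5 Two cyclic families of dice

In the rest of Appendix A, $B=1$. A family of dice consists of $2\pi$-periodic functions $e_j(\alpha)$, with $j$ uniform on a finite set. For independent $j,j'$, let

$$G(\alpha,\alpha')=\mathbb E\,g\big(e_j(\alpha)-e_{j'}(\alpha')\big).$$

**Lemma 5.** *For small $\varepsilon$ and $\eta\in[2,\infty]$, there are dice with $|e_j|\le\varepsilon/2$ and $\operatorname{Var}_je_j(\alpha)\ge c\varepsilon^2$, a number $\gamma\asymp\varepsilon^2\delta$, and a function $U$ with $\|U\|_\infty\le\frac18\min\{\varepsilon,1/\eta\}$, such that*

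$$\big|G(\alpha,\alpha')-U(\alpha)+U(\alpha')+\gamma\sin(\alpha-\alpha')\big|\le\tfrac{\gamma}{10}|\alpha-\alpha'|.\tag{13}$$

*If $\eta>\varepsilon^{-3}$, then $U=0$.*

*Proof.* Put $a=\varepsilon/20$ and $d=\sin\alpha-\sin\alpha'$.

**Case $\eta\le\varepsilon^{-3}$.** Let $h=\min\{a,1/\eta\}/16$ and

$$e_\pm(\alpha)=h\sin\alpha\pm a\sqrt{2+\cos\alpha}.$$

The difference of two rolls is $hd+X$, where $X$ is symmetric with variance $a^2(4+\cos\alpha+\cos\alpha')$. The function $g(z)-z+z^3/12$ is odd and has derivative $O(z^4)$. Its expectation at $hd+X$ is therefore $O(a^4h|d|)$, and

$$G=hd-\tfrac14a^2hd\,(4+\cos\alpha+\cos\alpha')-\tfrac1{12}h^3d^3+O(a^4h|d|).$$

Now use

$$d(\cos\alpha+\cos\alpha')=\sin(\alpha-\alpha')+\tfrac12(\sin2\alpha-\sin2\alpha').$$

Set $\gamma=a^2h/4$ and $U(\alpha)=(1-a^2)h\sin\alpha-\frac\gamma2\sin2\alpha$. Then $\|U\|_\infty\le2h$, and the left side of (13) is at most $\gamma(\frac1{192}+O(a^2))|d|$.

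**Case $\eta>\varepsilon^{-3}$.** Let $z_1(\alpha)<z_2(\alpha)<z_3(\alpha)$ be the roots of

$$z^3-(3+\cos\alpha)z+\sin\alpha=0.$$

The discriminant is at least $32-27>0$, so the roots are real, smooth, and periodic. Newton's identities give

$$\mathbb Ez_j=0,\qquad \mathbb Ez_j^2=\tfrac23(3+\cos\alpha),\qquad \mathbb Ez_j^3=-\sin\alpha.$$

In particular $|z_j|<3$. Define

$$e_j(\alpha)=2\operatorname{artanh}(az_j(\alpha))+4a^5\sin\alpha.$$

First omit the term $4a^5\sin\alpha$. With $u=az_j(\alpha)$ and $u'=az_{j'}(\alpha')$, the kernel is the expectation of

$$2(u-u')(1+uu'+u^2u'^2)+\frac{2(u-u')u^3u'^3}{1-uu'}.$$

Since $\mathbb Eu=\mathbb Eu'=0$, the first term has expectation

$$2\big(\mathbb Eu^3\,\mathbb Eu'^2-\mathbb Eu^2\,\mathbb Eu'^3\big)=-4a^5d-\tfrac43a^5\sin(\alpha-\alpha').$$

The expectation of the second vanishes at $\alpha=\alpha'$ by antisymmetry and has derivative $O(a^7)$ in $\alpha$. It is thus $O(a^7|\alpha-\alpha'|)$.

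Restoring the omitted term adds $4a^5d(1+O(a^2))$, because $g'=1+O(a^2)$ on the relevant range. So (13) holds with $U=0$ and $\gamma=4a^5/3$.

In both cases the range and variance bounds follow directly from the formulas. ∎

### A.6 Proof of Theorem 3

**The instance.** Take the dice of Lemma 5, $n=\lceil25/\gamma^2\rceil$, and $\nu=n^{-1/2}$. An output with $k$ ones and attribute $j$ has

$$\psi=k/n,\qquad r=\psi+e_j(\nu k).$$

Equation (1) preserves the family $p_x$ of Section 6.1 and gives $\dot x=\Sigma\phi$, where $\Sigma=\operatorname{Var}\psi=x(1-x)/n$. Also $|J-x|\le\varepsilon/2$.

Condition (A2) holds with $w=1$. Condition (A1) holds because $\sqrt D\le n^{-1/2}+\varepsilon/2\le\varepsilon$. Conditioning on $k$ shows $V\ge c\varepsilon^2$, while $\mathbb E(r-J)^6\le C(n^{-3}+\varepsilon^6)$. This gives (3) with an absolute constant $M_0$.

**The signal received by the head.** The binomial characteristic function gives

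$$\mathbb E\cos(\nu\Delta k)=\big(1-2x(1-x)(1-\cos\nu)\big)^n.$$

Differentiate in $\nu$. Since $2x(1-x)(1-\cos\nu)\le1/(4n)$,

$$\tfrac12\mathbb E[\sin(\nu\Delta k)\Delta\psi]=n\Sigma\sin\nu\,\big(1-2x(1-x)(1-\cos\nu)\big)^{n-1}\ge0.7\sqrt n\,\Sigma.$$

We apply this to $W(r,\psi)=\frac12\mathbb E[g(\Delta\psi+\Delta e)\Delta\psi]$. Removing $\Delta\psi$ from the argument of $g$ changes the value by at most $\Sigma$. The error in (13) contributes at most $0.1\gamma\sqrt n\,\Sigma$. The terms in $U$ contribute $\operatorname{Cov}(U(\nu k),\psi)=\Sigma\bar U'(x)$, where $\bar U(x)=\mathbb E_{p_x}U(\nu k)$. Hence

$$W(r,\psi)=\Sigma\big(\bar U'(x)-F(x)\big),\qquad F(x)\ge0.6\gamma\sqrt n-1\ge2.\tag{14}$$

Moreover, $W(\phi\psi,\psi)=\lambda\phi\Sigma$ for some $\lambda=\lambda(x,\phi)\in(0,1]$. Thus $F+\lambda\phi\ge1$ throughout $\Phi$.

**Instantaneous retraining.** If $\eta=\infty$, then $U=0$ and the loss is strictly increasing on $\Phi$. So $\phi_t=-1$ at all times. Start from $x_0=1-\varepsilon$.

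**Finite learning rate.** While $|\phi|<1$, we have $\dot\phi=\eta\Sigma(\bar U'-F-\lambda\phi)$, and therefore

$$\frac d{dt}\Big(\frac{\phi^2}{2\eta}-\bar U(x)\Big)=-(F+\lambda\phi)\dot x.\tag{15}$$

Let $x_1$ minimize $\bar U(x)-x/2$ on $[0,1-\varepsilon]$. The bound on $U$ gives $x_1\ge1-2\varepsilon$. Minimality gives $\bar U'(x_1)\le1/2$ and

$$\bar U(x)-\bar U(x_1)\ge-\tfrac12(x_1-x)\quad\text{for }x\le x_1.$$

Consider the solution through $(x,\phi)=(x_1,0)$. There $\dot\phi<0$, so $x$ rises to $x_1$ and then falls. Integrate (15) from this point in either time direction. Until $|\phi|$ first reaches $1$,

$$\frac{\phi^2}{2\eta}\ge\bar U(x)-\bar U(x_1)+(x_1-x)\ge\tfrac12(x_1-x).\tag{16}$$

In particular, $\phi$ cannot return to zero on either branch. Backward in time, it reaches $1$ after finite time at some $x_0\ge x_1-1/\eta>0$. Start the run at $(x_0,1)$. This proves claim 1.

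On the falling branch, suppose $\phi$ has reached $-1$. Integrating (15) from the most recent such time gives

$$\frac{\phi^2}{2\eta}\ge\frac1{2\eta}-2\|U\|_\infty\ge\frac1{4\eta}.$$

So $\phi$ stays negative forever, with $\phi^2\ge\min\{1/2,\eta(x_1-x)\}$.

**Conclusion.** For every $\eta\in[2,\infty]$, the run reaches $x=3/4$ and has $\phi\le-1/2$ afterward. Since $\frac d{dt}\log\frac{x}{1-x}=\phi/n$, it reaches $x=1/4$ within a further time $4n\log3$, and $x\to0$. As $n\asymp\varepsilon^{-4}\delta^{-2}$, claims 2 and 3 follow. Freezing $\phi=1$ gives $x\to1$. ∎

For the remark after Theorem 3, let $\ell$ be convex with $\ell'(0)<0$. At $\phi=0$, the risk $\mathbb E\,\ell(R(\text{winner})-R(\text{loser}))$ has derivative $\ell'(0)W(r,\psi)$. When $U=0$, this is positive for every $x\in(0,1)$ by (14). It remains positive under mixtures over $x$, so convexity makes every minimizer negative.

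### A.7 Rare outputs remove the benefit of fast adaptation

**Lemma 6.** *For small $\varepsilon$ and every $\eta\in(0,\infty]$, $H(\varepsilon,\eta)\le C\varepsilon^{-6}$.*

*Proof.* We construct a curve of policies that wins locally while its rating falls, and then realize it as a run.

Let $L$ be a large absolute constant, let $a$ be small in terms of $L$, and set $n=\lceil L/a^2\rceil$. There are *common* outputs $k=0,\dots,n$ with rewards $k/n$, and two *rare* outputs with rewards $1$ and $0$. Give the common outputs Binomial($n,x$) weights and the rare outputs the weights

$$q_+=a^2(2+\sin s),\qquad q_-=a^2(2+\cos s).$$

Normalizing gives a policy $p(s)$.

Write $\Gamma_m=\Gamma(\tanh\frac{1-m}2,\tanh\frac{-m}2)$, and let $\Gamma_*>0$ be its minimum over $m\in[1/4,3/4]$. For $0\le s\le1/(2\Gamma_*a^4)$, prescribe the rating

$$m(s)=\bar m-4a^4\Gamma_{\bar m}(\sin s-\cos s),\qquad \bar m=\tfrac34-\Gamma_*a^4s.$$

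The binomial mean of $u$ equals $\tanh\frac{x-m}2+O(1/n)$, and its derivative in $x$ lies in $[\kappa/2,1/2]$. The equation $\mathbb Eu=0$ therefore has a smooth solution $x(s)=m(s)+O(a^2)$, with $x'(s)=O(a^2)$.

Over the common outputs, $\mathbb Eu^2\le C(a^2/L+a^4)$ and $\mathbb Eu^4\le Ca^4$. The score $\chi=\partial_s\log p$ is $O(1)$ on the rare outputs and equals $x'(k-nx)/(x(1-x))+O(a^2)$ on the common ones. Hence $\|\chi\|_\infty\le C_L$ and $\|\chi\|_2\le C_La$.

Applying (9) with time variable $s$ gives

$$W(r,\chi)=(1-\mu_2)^2m'(s)+2\sum_{y,y'}\partial_sp(y)\,p(y')\,\Gamma(u(y),u(y')).$$

We estimate each part using $\mu_2=O(a^2)$ and $|\Gamma(u,u')|\le Cu^2u'^2$.

- The rating term is $-\Gamma_*a^4-4a^4\Gamma_{\bar m}(\cos s+\sin s)+O(a^6)$.
- Pairs of rare outputs contribute $2a^4\Gamma_{\bar m}(1+2\cos s+2\sin s)+O(a^6)$, since $q_+'q_--q_-'q_+=a^4(1+2\cos s+2\sin s)$.
- Pairs with $y$ rare and $y'$ common contribute $O(a^4/L+a^6)$.
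- Pairs with $y$ common contribute at most $C\mu_2\|\chi\|_2\,a^2\le C_La^5$ in absolute value, by Cauchy–Schwarz.

The oscillating terms cancel. For large $L$ and small $a$, we obtain $W(r,\chi)\ge\Gamma_*a^4/2$.

Now set $s=vt$ with $v=c_La^2$. Use the feature $\psi_t=v\chi$ and the head $\phi_t=1\in\Phi=[-1,1]$. Equation (1) holds by construction. For small $c_L$,

$$W(R,R)\le v^2\|\chi\|_2^2\le vW(r,\chi)=W(r,R).$$

The convex loss thus has nonpositive derivative at $\phi=1$. This head minimizes it over $\Phi$ and solves (2) for every $\eta$.

Finally, $\operatorname{Var}(R-r)=O(a^2)$, so (A1) holds with $a=c\varepsilon$. The value $J=m+O(a^2)$ falls by $1/2-O(a^2)$ in time $O(a^{-6})$. ∎

*Proof of Theorem 2.* Choose $\varepsilon$ and $1/\eta$ small enough that Theorem 1 applies and its one-time cost is at most $1/8$. A loss of $1/4$ then requires time $\Omega(\varepsilon^{-6})$, or $\Omega(\varepsilon^{-4}\delta^{-2})$ under (3). Lemma 6 matches the first bound. The run of Theorem 3, restarted at the beginning of the interval in claim 3, matches the second. ∎

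## B PROOFS FOR PREFERENCE INFORMATION

### B.1 Proof of Theorem 4

Take the dice of Lemma 5 for $\eta=\infty$, so that $U=0$ and $\gamma\asymp\varepsilon^5$. Put $\alpha_i=\pi i/2$. By (13), $G(\alpha_{i+1},\alpha_i)\in[-1.2\gamma,-0.8\gamma]$.

For small $\varepsilon$, we have $g'\in[0.9,1]$ on the relevant range. There is therefore a unique $d_i\in[\gamma/2,2\gamma]$ with

$$\mathbb E\,g\big(d_i+e_j(\alpha_{i+1})-e_{j'}(\alpha_i)\big)=0.\tag{17}$$

The sequence $d_i$ has period four. Let $\bar d$ be its mean and $s_i=\sum_{0\le l<i}d_l$, so that $|s_i-i\bar d|\le6\gamma$. Assign each output to the bin $i=\lfloor\psi/\bar d\rfloor$ and set

$$r_+=s_i+e_j(\alpha_i),\qquad r_-=-r_+.$$

Then $|r_+-\psi|\le8\gamma+\varepsilon/2\le\varepsilon$.

If $|\Delta\psi|\le\bar d$, the two outputs lie in equal or adjacent bins. Conditional on their features, the label is then a fair coin under both rewards, by symmetry or by (17). Under every $p_x$, Hoeffding's inequality gives

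$$\Pr(|\Delta\psi|>\bar d)\le2e^{-n\bar d^2}.$$

Couple the two experiments until the first pair with $|\Delta\psi|>\bar d$. After $N$ labels, their total variation distance is at most $2Ne^{-n\bar d^2}$. Success probability $2/3$ under both rewards requires distance at least $1/3$, which proves the lower bound.

For $y\sim p_{3/4}$ and $y'\sim p_{1/4}$, use $|g(z)-z|\le1/12$ on $[-1,1]$ to obtain

$$\mathbb Eg(\Delta r_+)\ge\tfrac12-\tfrac1{12}-2\varepsilon\ge\tfrac13.$$

The label has mean at least $7/12$ under $r_+$ and at most $5/12$ under $r_-$. A majority vote over a constant number of labels distinguishes them. ∎

### B.2 Proof of Theorem 5

Write $r_0=r(y_0)$. At the optimal $\tau$, the residual $\xi=\sigma(R-\tau)-q$ has mean zero. Since $|r-r_0|\le A$ and $R$ has range at most $A$, this forces $|R-\tau|\le2A$. Let $\kappa_1=\sigma'(2A)$. By the envelope theorem, the derivative of $L^{\rm anc}$ in direction $f$ is $\mathbb E[\xi f]$.

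Inequality (6) with $w=0$ gives

$$\dot K\le\operatorname{Cov}(q,R)-\operatorname{Cov}(\sigma(R-\tau),R)\le\frac d{dt}\mathbb Eq-\kappa_1S.$$

This proves the monotonicity claim.

For small $b$, the quantity $\mathbb Eq-K$ lies in $[\sigma(-A)/2,\sigma(A)]$. Define

$$Q=r_0+\sigma^{-1}(\mathbb Eq-K).$$

Since $(\sigma^{-1})'\ge4$, we have $\dot Q\ge4\kappa_1S$. Taylor's theorem gives $|\mathbb Eq-\sigma(J-r_0)|\le V$, so $|Q-J|\le C(V+b)$. Thus (11) holds with $c_1=\kappa_1$ and $\mathcal E=0$.

It remains to verify (8). Under (A1), take $P=J$. Under (A2), put $f=R-\tau-r+r_0$ and $Z=\|\phi-w\|^2/(2\eta)$. We have $\xi f\ge\kappa_1f^2$, $|\xi|\le|f|$, and $\|f\|_2^2\ge D$. Since $\mathbb E\xi=0$, inequality (6) gives

$$-\dot Z\ge\mathbb E[\xi f]+\operatorname{Cov}(\xi,r-w^\top\psi)\ge\kappa_1\|f\|_2^2-\varepsilon\|f\|_2\ge\frac{\kappa_1D}2-\frac{\varepsilon^2}{2\kappa_1}.$$

So $P=J-Z/\kappa_1$ satisfies (8), and Lemma 4 with $\mathcal E=0$ completes the proof. ∎
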